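\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{tikz}

\newtheorem{lemma}{Lemma}

\title{A note on the convergence of semi-infinite program lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A semi-infinite program can be bounded from below by enforcing finitely many of its constraints and adding violated ones in turn.
Harwood, Papageorgiou and Trespalacios~\cite{harwoodEA19} proved that these bounds converge to the optimal value if each added constraint achieves a fixed fraction of the largest violation.
We give a one-paragraph proof of their result under the same hypotheses.
Instead of taking limits of the iterates, we count them, using finitely many rectangles that the method can visit at most once each.
\end{abstract}

\section{Introduction}

This note concerns the lower bounding method of Blankenship and Falk~\cite{blankenshipEA76} for the semi-infinite program
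\begin{equation}
\tag{SIP}
\label{eq:sip}
f^* = \inf_x \{ f(x) : x \in X,\ g(x,y) \le 0 \ \ \forall y \in Y \}.
\end{equation}
Here $X$ and $Y$ lie in finite dimensional real vector spaces, $f : X \to \mathbb{R}$, $g : X \times Y \to \mathbb{R}$, and $\inf \emptyset = +\infty$.
The method obtains its constraints from the lower-level program
\begin{equation}
\tag{LLP}
\label{eq:llp}
g^*(x) = \sup_y \{ g(x,y) : y \in Y \}.
\end{equation}
Mitsos~\cite{mitsos11} allowed \eqref{eq:llp} to be solved approximately.
It is shown in \cite{harwoodEA19} that an arbitrary violated constraint is not enough for convergence, but that a fixed relative accuracy is.
Our purpose is to simplify the proof of the latter statement.

The proof in \cite{harwoodEA19} extracts a convergent subsequence of the iterates and shows that its limit is feasible, using uniform continuity of $g$ and a theorem on the continuity of $g^*$.
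The shortest earlier argument that we know avoids these two tools by making the lower-level solutions converge as well.
Seidel and K\"ufer~\cite[Lemma~3.2]{seidelEA19} give it for exact solutions of \eqref{eq:llp}, and it adapts readily to approximate ones.
On either route, one must go on to show that the limit is optimal, and then use monotonicity to return from the subsequence to the whole sequence.

The proof below needs no limit point, so the feasibility, optimality and monotonicity steps all disappear.
It uses compactness to take one finite subcover, and involves neither uniform continuity nor continuity of $g^*$.

\section{The lower bounding procedure and claim}

We keep the notation of \cite{harwoodEA19}.
Let $X$ and $Y$ be compact and let $f$ and $g$ be continuous.
Iteration $k = 0,1,\dots$ starts from a finite set $Y^{LBD,k} \subset Y$ and computes
\begin{equation}
\label{eq:lower}
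f^{LBD,k} = \inf_x \{ f(x) : x \in X,\ g(x,y) \le 0 \ \ \forall y \in Y^{LBD,k} \}.
\end{equation}
Every point feasible in \eqref{eq:sip} is feasible here, so $f^{LBD,k} \le f^*$.
If \eqref{eq:lower} is infeasible, the procedure stops.
Otherwise it takes a minimizer $\bar{x}^k$, which exists by compactness, and stops if $g^*(\bar{x}^k) \le 0$.
At either kind of stop $f^{LBD,k} = f^*$, and as in \cite{harwoodEA19} all later bounds are given this value.

Any other iteration selects a point $\bar{y}^k \in Y$ and sets $Y^{LBD,k+1} = Y^{LBD,k} \cup \{\bar{y}^k\}$.
Later iterates obey the new constraint:
\begin{equation}
\label{eq:cut}
g(\bar{x}^{\ell},\bar{y}^k) \le 0 \quad \text{whenever } \ell > k.
\end{equation}
The result to be proved specifies how good $\bar{y}^k$ should be.

\begin{lemma}[Lemma~2 in \cite{harwoodEA19}]
\label{lem:claim}
Let $X$ and $Y$ be compact, $f$ and $g$ continuous, $Y^{LBD,0} \subset Y$ finite, and $\alpha \in (0,1)$.
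If
\begin{equation}
\label{eq:alpha}
g(\bar{x}^k,\bar{y}^k) \ge \alpha g^*(\bar{x}^k) > 0
\end{equation}
at every iteration at which the procedure does not stop, then $f^{LBD,k} \to f^*$.
\end{lemma}

\section{Simplification}

By a \emph{rectangle} we mean a set $U \times V$ with $U$ open in $X$ and $V$ open in $Y$.
A rectangle that contains $(\bar{x}^k,\bar{y}^k)$ and $(\bar{x}^{\ell},\bar{y}^{\ell})$ also contains the corner $(\bar{x}^{\ell},\bar{y}^k)$, so by \eqref{eq:cut} the procedure cannot return to a rectangle on which $g > 0$.
We first illustrate how this is used; the proof does not depend on the illustration.

\subsection{Example}

The counterexample of \cite{harwoodEA19} has
\[
X = Y = [-1,1], \qquad f(x) = -x, \qquad g(x,y) = 2x - y,
\]
so that $g^*(x) = 2x+1$ and $f^* = 1/2$.
Start with $Y^{LBD,0} = \emptyset$ and always select $\bar{y}^k = \bar{x}^k$.
By induction $\bar{x}^k = 2^{-k}$.
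Each selected constraint is violated, yet $f^{LBD,k} = -2^{-k} \to 0 < f^*$.

Now impose \eqref{eq:alpha} with $\alpha = 1/2$.
An iteration with $f^{LBD,k} \le 0$ must then have $(\bar{x}^k,\bar{y}^k)$ in
\[
K = \{ (x,y) : 0 \le x \le 1,\ -1 \le y \le x - \tfrac12 \}.
\]
This set is covered by the rectangles
$(-\tfrac{1}{16},1] \times [-1,-\tfrac18)$ and $(\tfrac{5}{16},1] \times [-1,\tfrac58)$,
and $g > 0$ on both (Figure~\ref{fig:cover}).
Hence at most two iterations have $f^{LBD,k} \le 0$.

\begin{figure}
\begin{center}
\begin{tikzpicture}[scale=2]
\fill[gray!20] (-0.5,-1) -- (0.5,1) -- (1,1) -- (1,-1) -- cycle;
\fill[gray!65] (0,-1) -- (0,-0.5) -- (1,0.5) -- (1,-1) -- cycle;
\draw[->] (0,-1.2) -- (0,1.2) node[above]{$y$};
\draw[->] (-1.2,0) -- (1.2,0) node[right]{$x$};
\draw (-1,-1) rectangle (1,1);
\draw[thick,dashed] (-0.0625,-1) rectangle (1,-0.125);
\draw[thick,dashed] (0.3125,-1) rectangle (1,0.625);
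\foreach \t in {1,0.5,0.25,0.125,0.0625,0.03125}
  \fill (\t,\t) circle (0.018);
\node at (0.66,-0.56) {$K$};
\end{tikzpicture}
\end{center}
\caption{The region where $g > 0$ is shaded, with its subset $K$ darker.
Two dashed rectangles cover $K$.
The dots are the pairs $(2^{-k},2^{-k})$ of the run that fails to converge to $f^*$.}
\label{fig:cover}
\end{figure}

\subsection{Proof of the claim}

In general, compactness provides such a cover at every level below $f^*$.

\begin{proof}[Proof of Lemma~\ref{lem:claim}]
Fix a real number $c < f^*$.
The set
\[
K = \{ (x,y) \in X \times Y : f(x) \le c,\ \ g(x,y) \ge \alpha g(x,z) \ \ \forall z \in Y \}
\]
is an intersection of closed subsets of $X \times Y$, and so is compact.
We have $g > 0$ on $K$, because a point $x$ with $f(x) \le c$ is infeasible, that is, $g(x,z) > 0$ for some $z \in Y$.
By continuity, the rectangles on which $g > 0$ cover $K$; choose a finite subcover, with $N$ members.
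Each iteration with $f^{LBD,k} \le c$ yields a pair $(\bar{x}^k,\bar{y}^k)$, which lies in $K$ by \eqref{eq:alpha}.
No member of the cover contains the pairs of two iterations $k < \ell$, since it would then contain $(\bar{x}^{\ell},\bar{y}^k)$, where $g \le 0$ by \eqref{eq:cut}.
Thus $c < f^{LBD,k} \le f^*$ for all but at most $N$ values of $k$.
As $c < f^*$ was arbitrary, $f^{LBD,k} \to f^*$.
\end{proof}

\section{Remarks}

The proof gives somewhat more than Lemma~\ref{lem:claim} states.
The number $N$ depends only on the problem, $\alpha$ and $c$.
Since the bounds are nondecreasing, $f^{LBD,N} > c$ holds for every initial set and every admissible choice of the iterates.
The case $f^* = +\infty$ is included: if $X \neq \emptyset$, taking $c = \max_X f$ shows that infeasibility is detected by iteration $N$.
The proof also applies word for word when $\alpha = 1$, when $f$ is only lower semicontinuous, and when $X$ and $Y$ are arbitrary compact topological spaces.
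For unbounded sets see Jungen, Djelassi and Mitsos~\cite{jungenEA22}, and for rates of convergence with relative lower-level accuracy in a strongly convex setting see Oustry and Cerulli~\cite{oustryEA25}.

The idea of counting iterations is not new.
Mutapcic and Boyd~\cite[Section~5.2]{mutapcicEA09} pack disjoint balls around the iterates to bound the time needed to reach a feasibility tolerance, assuming Lipschitz constraints and exact lower-level solutions.
Turan, J\"aschke and Kannan~\cite[Theorem~5 and Proposition~7]{turanEA23} convert this into an estimate for the lower bounds under a further Lipschitz assumption on a perturbed optimal value.
Bienstock and Sisson~\cite{bienstockEA26} combine uniform continuity with a pigeonhole argument to prove termination of a different cutting-plane method.
The corner argument is borrowed from communication complexity, where it is known as the fooling set bound~\cite[Chapter~1]{kushilevitzEA97}.
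What this note adds is its application to the set $K$, which combines the objective level with the accuracy requirement, so that the count proves convergence of the bounds directly.

\begin{thebibliography}{10}

\bibitem{bienstockEA26}
D.~Bienstock and B.~Sisson.
De-risking solutions to optimization problems.
arXiv:2605.28240, 2026.

\bibitem{blankenshipEA76}
J.~W. Blankenship and J.~E. Falk.
Infinitely constrained optimization problems.
\emph{Journal of Optimization Theory and Applications}, 19(2):261--281, 1976.

\bibitem{harwoodEA19}
S.~M. Harwood, D.~J. Papageorgiou, and F.~Trespalacios.
A note on semi-infinite program bounding methods.
arXiv:1912.01763, 2019.

\bibitem{jungenEA22}
D.~Jungen, H.~Djelassi, and A.~Mitsos.
Adaptive discretization-based algorithms for semi-infinite programs with unbounded variables.
\emph{Mathematical Methods of Operations Research}, 2022.
doi:10.1007/s00186-022-00792-y.

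\bibitem{kushilevitzEA97}
E.~Kushilevitz and N.~Nisan.
\emph{Communication Complexity}.
Cambridge University Press, 1997.

\bibitem{mitsos11}
A.~Mitsos.
Global optimization of semi-infinite programs via restriction of the right-hand side.
\emph{Optimization}, 60(10--11):1291--1308, 2011.

\bibitem{mutapcicEA09}
A.~Mutapcic and S.~Boyd.
Cutting-set methods for robust convex optimization with pessimizing oracles.
\emph{Optimization Methods \& Software}, 24(3):381--406, 2009.

\bibitem{oustryEA25}
A.~Oustry and M.~Cerulli.
Convex semi-infinite programming algorithms with inexact separation oracles.
\emph{Optimization Letters}, 19(3):437--462, 2025.

\bibitem{seidelEA19}
T.~Seidel and K.-H. K\"ufer.
An adaptive discretization method solving semi-infinite optimization problems with quadratic rate of convergence.
arXiv:1910.13798, 2019.

\bibitem{turanEA23}
E.~M. Turan, J.~J\"aschke, and R.~Kannan.
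Optimality-based discretization methods for the global optimization of nonconvex semi-infinite programs.
arXiv:2303.00219v1, 2023.

\end{thebibliography}

\end{document}
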